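# A short convergence proof for subspace dogleg Newton-Krylov algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short, self-contained proof of the theorem of Brown and Saad on inexact Newton trust region methods for $F(u)=0$. Here $F$ is twice continuously differentiable, and each step is a dogleg step in a subspace on which the Newton equations can be solved with relative residual bounded away from one. We first show that if the iterates have a limit point at which the Jacobian is nonsingular, then they converge to that point and it is a root. The convergence is superlinear when the relative residuals tend to zero. We then deduce that the gradient of $f=\frac12\|F\|^2$ tends to zero along the iterates, provided that the Hessian of $f$ and the condition numbers of the Jacobians are bounded. Both conclusions come from one inequality, which follows from concavity. Two hypotheses of the original theorem are not needed.

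**Keywords:** Nonlinear systems; Inexact Newton methods; Krylov subspace methods; Trust region techniques; Dogleg methods.

**AMS (MOS) Subject Classification:** 65H10.

## 1 Introduction

In [2], Brown and Saad developed a convergence theory for Newton iterations whose steps are confined to subspaces, such as those built by a Krylov method. Their central result, Theorem 4.4 of [2], concerns a trust region algorithm, and its proof occupies an appendix. Our aim is to prove all of that theorem by a more direct argument.

Consider the system

$$F(u)=0, \tag{1.1}$$

where $F:\mathbf R^N\to\mathbf R^N$ is twice continuously differentiable with Jacobian $J$, and put $f=\frac12\|F\|^2$. The theorem assumes bounds on $\nabla^2f$, on the projected model Hessians, and on the condition numbers of $J$ at the iterates. Its first part states that $\nabla f$ tends to zero along the iterates. Its second part assumes also that $\nabla^2 f$ is Lipschitz continuous. It states that a limit point with nonsingular Jacobian is a root, approached superlinearly or quadratically if the linear systems are solved accurately enough.

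The proof in [2] is modelled on that of Shultz, Schnabel and Byrd [13]. It quotes Powell's lower bound for the model decrease and transfers it to the subspace by angle estimates. For the first part, it bounds the radii from below and follows the iterates until they leave a ball. For the second, it traps the iterates in nested neighborhoods, analyzes the radii again with a different estimate, and applies the local theory of Dembo, Eisenstat and Steihaug [5].

We take the two parts in the opposite order, and rely on three observations.

- The model decrease is at least an explicit multiple of the step length. By concavity, this need only be checked at the three vertices of the dogleg path.
- If the iterates converge to a point with nonsingular Jacobian, each radius is eventually at least the length of the preceding step. This shows that the limit is a root, and it also yields the rate.
- Under the bounds on $\nabla^2f$ and the condition numbers, $\|\nabla f\|^2$ minus a fixed multiple of $f$ is monotone along the iterates. This reduces the first part to the second.

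The radii are thus analyzed once, there is no exit argument, and neither Powell's bound nor a local convergence theorem is invoked.

Several ingredients have precedents. The closest work is that of Eisenstat and Walker [7] on globalized inexact Newton methods, and of Pawlowski, Simonis, Walker and Shadid [8] on inexact Newton dogleg methods. They prove limit point theorems like the second part for their own algorithms. We take from [7] the idea of obtaining convergence of the whole sequence by bounding steps by the decrease of $\|F\|$. Limit point theorems do not by themselves give the first part, since the iterates may be unbounded. Inequality (4.9) below is the descent condition used by Absil, Mahony and Andrews [1] for linesearch and trust region methods. The induction showing that one full step is followed by another comes from [13] and [2].

Short proofs that the gradient tends to zero are known when the radius is tied to the gradient norm; see Curtis, Lubberts and Robinson [4] and Rieussec and Bastin [11]. The algorithm of [2] imposes no such tie. For general radius rules, the recent treatment in [10, Theorem 2.4] passes from a subsequence of gradients to the whole sequence by the classical argument [3, Theorem 6.4.6]. In the present setting, the monotone quantity replaces that argument.

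Section 2 fixes the notation. Section 3 gives a brief proof of the companion linesearch result, Theorem 3.13 of [2]. Section 4, which is independent of Section 3, contains the main theorem and its proof. Section 5 treats Newton-GMRES and other choices of step, and Section 6 concludes.

## 2 Inexact Newton methods

All norms are Euclidean, and $\mathrm{cond}(J)=\|J\|\,\|J^{-1}\|$. For a sequence of iterates $u_n$ we write

$$F_n=F(u_n),\qquad J_n=J(u_n),\qquad f_n=f(u_n),\qquad g_n=\nabla f(u_n)=J_n^TF_n .$$

An iteration that reaches a root stops there, so we consider infinite sequences with $F_n\ne0$ for all $n$.

Fix $\eta_{\max}\in(0,1)$. A vector $p$ is an *inexact Newton step* at $u_n$ if

$$\|F_n+J_np\|\le\eta_n\|F_n\|, \tag{2.1}$$

where $\eta_n\in[0,\eta_{\max}]$ is the forcing term.

Constants implied by $O(\cdot)$ never depend on $n$ or on the trial radius $\tau$ of Section 4. We write $x_n\asymp y_n$ if $x_n=O(y_n)$ and $y_n=O(x_n)$. If $u_n\to u_*$, where $F(u_*)=0$ and $J(u_*)$ is nonsingular, then the definition of the derivative gives

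$$\|F_n\|\asymp\|u_n-u_*\|. \tag{2.2}$$

In that case, q-superlinear or q-quadratic convergence of $u_n$ is equivalent to the same property of $\|F_n\|$.

## 3 Convergence results for linesearch methods

Let $0<\alpha<\frac12<\beta<1$. A steplength $\lambda>0$ along a descent direction $p_n$ is *admissible* if it meets the Goldstein-Armijo conditions

$$\alpha\le\frac{f(u_n+\lambda p_n)-f_n}{\lambda\,g_n^Tp_n}\le\beta. \tag{3.1}$$

**Theorem 3.1** *Let $u_{n+1}=u_n+\lambda_np_n$, where $p_n$ satisfies (2.1) and $\lambda_n$ is admissible. Suppose that $u_n\to u_*$, that $F$ is twice continuously differentiable near $u_*$, and that $J(u_*)$ is nonsingular. Then $F(u_*)=0$. If also $\eta_n\to0$, then $\lambda=1$ is admissible for all large $n$. If moreover $\lambda_n=1$ for all large $n$, the convergence is superlinear, and it is quadratic when $\eta_n=O(\|F_n\|)$.*

**Proof:** Take $n$ large. From (2.1) we have $\|p_n\|=O(\|F_n\|)$ and $-g_n^Tp_n=(1+\epsilon_n)\|F_n\|^2$ with $|\epsilon_n|\le\eta_n$. The second inequality in (3.1) and Taylor's theorem give

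$$(1-\beta)(1-\eta_{\max})\lambda_n\|F_n\|^2\le f_{n+1}-f_n-\lambda_ng_n^Tp_n=O(\lambda_n^2\|p_n\|^2).$$

Dividing by $\lambda_n\|F_n\|$ shows that $\|F_n\|=O(\|u_{n+1}-u_n\|)\to0$. Hence $F(u_*)=0$ and $p_n\to0$, and so

$$\|F(u_n+p_n)\|\le\eta_n\|F_n\|+O(\|F_n\|^2). \tag{3.2}$$

If $\eta_n\to0$, then $f(u_n+p_n)=o(f_n)$, and the quotient in (3.1) at $\lambda=1$ tends to $\frac12\in(\alpha,\beta)$. The rates follow from (3.2) and (2.2). □

## 4 Convergence results for trust region techniques

We state the algorithm in Section 4.1, prove the basic inequality in Section 4.2, and derive the theorem in Section 4.3.

### 4.1 The subspace dogleg algorithm

Suppose that $J_n$ is nonsingular and that the subspace $K_n$ contains a vector satisfying (2.1). The decrease of $f$ predicted by the linear model of $F$ is the concave quadratic

$$m_n(p)=f_n-\tfrac12\|F_n+J_np\|^2=-g_n^Tp-\tfrac12\|J_np\|^2 .$$

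The *full step* $s_n$ is the maximizer of $m_n$ over $K_n$. It minimizes the residual, and therefore satisfies (2.1).

Let $a_n$ be the orthogonal projection of $g_n$ onto $K_n$. Since $m_n(s_n)>0$, neither $s_n$ nor $a_n$ is zero. The *Cauchy point* is the maximizer of $m_n$ along $-a_n$, namely

$$c_n=-\frac{\|a_n\|^2}{\|J_na_n\|^2}\,a_n,\qquad\text{for which}\qquad m_n(c_n)=\tfrac12\|a_n\|\,\|c_n\|.$$

For $\tau>0$, the *dogleg step* $p_n(\tau)$ of Powell [9] is $s_n$ if $\|s_n\|\le\tau$. Otherwise it is the point of norm $\tau$ on the polygonal path from $0$ to $c_n$ to $s_n$. Thus

$$\|p_n(\tau)\|=\min\{\tau,\|s_n\|\}. \tag{4.1}$$

The actual reduction, the predicted reduction and their ratio are

$$\mathrm{ared}_n(\tau)=f_n-f(u_n+p_n(\tau)),\qquad \mathrm{pred}_n(\tau)=m_n(p_n(\tau)),\qquad \rho_n(\tau)=\frac{\mathrm{ared}_n(\tau)}{\mathrm{pred}_n(\tau)} .$$

**Algorithm 4.1: Subspace Dogleg Algorithm**

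1. Choose $\eta_{\max},\gamma_1,\alpha_1,\alpha_2\in(0,1)$ and $u_1\in\mathbf R^N$. Set $n=1$.
2. With $J_n$ nonsingular, select $\eta_n\in[0,\eta_{\max}]$ and a subspace $K_n$ containing a solution of (2.1).
3. Select a radius $\tau_n>0$ such that

   (a) $\rho_n(\tau_n)\ge\alpha_1$, and

   (b) if $n>1$, at least one of the following holds:
   - $\tau_n\ge\tau_{n-1}$;
   - $\tau_n\ge\|s_{n-1}\|$;
   - $\rho_n(\tau)<\alpha_2$ or $\rho_{n-1}(\tau)<\alpha_2$ for some $\tau\in(0,\tau_n/\gamma_1]$.
4. Set $p_n=p_n(\tau_n)$ and $u_{n+1}=u_n+p_n$. Increase $n$ by one and return to Step 2.

This is Algorithm 4.2 of [2], written without a basis. Indeed, let the columns of $V_n$ be an orthonormal basis of $K_n$, and put $\bar B_n=V_n^TJ_n^TJ_nV_n$. The isometry $y\mapsto V_ny$ carries the dogleg path of [2] to the one above, and $\|s_n\|=\|\bar B_n^{-1}V_n^Tg_n\|$.

### 4.2 A lower bound for the predicted reduction

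Put $\theta=(1-\eta_{\max}^2)^{1/2}$.

**Lemma 4.1** *At every iteration of Algorithm 4.1,*

$$\theta\|F_n\|\le\|J_ns_n\|\le\|F_n\|, \tag{4.2}$$

*and for every $\tau>0$,*

$$\mathrm{pred}_n(\tau)\ge\frac{\theta\|F_n\|}{2\|J_n^{-1}\|}\,\|p_n(\tau)\|. \tag{4.3}$$

**Proof:** We omit the index $n$. The vector $Js$ is the orthogonal projection of $-F$ onto $JK$, so

$$-g^Ts=\|Js\|^2=\|F\|^2-\|F+Js\|^2=2m(s).$$

With (2.1), this gives (4.2). Now let $\kappa=\theta\|F\|/(2\|J^{-1}\|)$. Since $g^Ts=a^Ts$,

$$\|a\|\,\|s\|\ge2m(s)=\|Js\|^2\ge\theta\|F\|\,\frac{\|s\|}{\|J^{-1}\|}=2\kappa\|s\| .$$

Hence $m(s)\ge\kappa\|s\|$ and $\|a\|\ge2\kappa$. The latter gives $m(c)=\frac12\|a\|\,\|c\|\ge\kappa\|c\|$. The concave function $m(p)-\kappa\|p\|$ is therefore nonnegative at $0$, $c$ and $s$. It is then nonnegative on their convex hull, which contains the dogleg path. □

Combining (4.3) with Step 3(a) gives

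$$\|F_n\|\,\|p_n\|\le C\,\|J_n^{-1}\|\,(f_n-f_{n+1}),\qquad C=\frac{2}{\alpha_1\theta}. \tag{4.4}$$

In particular, $f_n$ and $\|F_n\|$ are decreasing and convergent.

### 4.3 The convergence theorem

The following statement contains Theorem 4.4 of [2]. It omits the bound on $\|\bar B_n\|$ and the Lipschitz condition on $\nabla^2f$ assumed there, and part (ii) does not require the hypotheses of part (i).

**Theorem 4.2** *Let $F:\mathbf R^N\to\mathbf R^N$ be twice continuously differentiable, and let $\{u_n\}$ be generated by Algorithm 4.1.*

*(i) If $\|\nabla^2f(u)\|\le\beta_1$ for all $u$ and $\mathrm{cond}(J_n)\le M$ for all $n$, then $g_n\to0$.*

*(ii) If $u_*$ is a limit point of $\{u_n\}$ and $J(u_*)$ is nonsingular, then $u_n\to u_*$ and $F(u_*)=0$. If also $\eta_n\to0$, then $p_n=s_n$ for all large $n$ and the convergence is superlinear. If $\eta_n=O(\|F_n\|)$, it is quadratic.*

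**Proof of (ii):** We establish in turn convergence, the equation $F(u_*)=0$, and the rate.

*Convergence.* Choose $r,\mu>0$ so that $J(u)$ is nonsingular with $\|J(u)^{-1}\|\le\mu$ for $\|u-u_*\|\le r$. Since $f_n-f_{n+1}\le\|F_n\|(\|F_n\|-\|F_{n+1}\|)$, inequality (4.4) gives

$$\|p_n\|\le C\mu\,(\|F_n\|-\|F_{n+1}\|)\qquad\text{whenever }\|u_n-u_*\|\le r. \tag{4.5}$$

The norms $\|F_n\|$ decrease to $\|F(u_*)\|$, so both terms of

$$E_n=\|u_n-u_*\|+C\mu\,(\|F_n\|-\|F(u_*)\|)$$

are nonnegative, and a subsequence of $\{E_n\}$ tends to zero. By (4.5) and the triangle inequality, $E_n\le r$ implies $E_{n+1}\le E_n$. Hence $E_n\to0$, and so $u_n\to u_*$ and $p_n\to0$.

*The limit is a root.* The sequences $F_n$, $J_n$ and $J_n^{-1}$ are now bounded, and (4.2) gives $\|s_n\|\asymp\|F_n\|$. Every trial step $p=p_n(\tau)$ has $\|p\|\le\|s_n\|=O(\|F_n\|)$, so all iterates and trial points lie in one ball. Taylor's theorem on that ball gives

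$$F(u_n+p)=F_n+J_np+w,\qquad\|w\|=O(\|p\|^2). \tag{4.6}$$

Here $\|F_n+J_np\|\le\|F_n\|$ because $\mathrm{pred}_n(\tau)>0$, and $\|w\|=O(\|F_n\|^2)=O(\|F_n\|)$. Therefore

$$|\mathrm{pred}_n(\tau)-\mathrm{ared}_n(\tau)|=\left|(F_n+J_np+\tfrac12w)^Tw\right|=O(\|F_n\|\,\|p\|^2).$$

Dividing by $\mathrm{pred}_n(\tau)$ and using (4.3), we obtain $|\rho_n(\tau)-1|=O(\|p\|)=O(\tau)$. So there is a $\delta>0$ such that $\rho_n(\tau)\ge\alpha_2$ for all $n$ and all $\tau\le\delta$.

The third alternative in Step 3(b) thus forces $\tau_n>\gamma_1\delta$. By (4.1), each of the other two gives $\tau_n\ge\|p_{n-1}\|$. Since $p_n\to0$, in every case

$$\tau_n\ge\|p_{n-1}\|\qquad\text{for all large }n. \tag{4.7}$$

The numbers $\|p_n\|$ are positive and tend to zero, so $\|p_n\|<\|p_{n-1}\|\le\tau_n$ for infinitely many $n$. For these $n$ the step is shorter than the radius, and hence $p_n=s_n$. Along these indices $\|F_n\|=O(\|p_n\|)\to0$, which proves that $F(u_*)=0$.

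*The rate.* Suppose that $\eta_n\to0$. Since $F_n\to0$, this includes the case $\eta_n=O(\|F_n\|)$. Whenever $p_n=s_n$, relations (2.1) and (4.6) give

$$\|F_{n+1}\|\le\eta_n\|F_n\|+O(\|F_n\|^2), \tag{4.8}$$

and hence $\|s_{n+1}\|/\|s_n\|=O(\eta_n+\|F_n\|)$. If such an $n$ is large enough, then by (4.7)

$$\|s_{n+1}\|\le\|s_n\|=\|p_n\|\le\tau_{n+1},$$

so $p_{n+1}=s_{n+1}$ as well. We have seen that full steps occur infinitely often. By induction, all steps from some index on are full. Thus (4.8) holds for all large $n$, and both rates follow from (2.2).

**Proof of (i):** Multiplying (4.4) by $\|J_n\|$ and using $\|g_n\|\le\|J_n\|\,\|F_n\|$, we get

$$\|g_n\|\,\|p_n\|\le CM(f_n-f_{n+1}). \tag{4.9}$$

Since $\|g_{n+1}-g_n\|\le\beta_1\|p_n\|$, it follows that

$$\|g_n\|^2-\|g_{n+1}\|^2\le2g_n^T(g_n-g_{n+1})\le2\beta_1CM(f_n-f_{n+1}).$$

So $\|g_n\|^2-2\beta_1CMf_n$ is nondecreasing. As $f_n$ converges, $\|g_n\|$ has a limit in $[0,\infty]$.

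Suppose this limit is not zero. Then (4.9) gives $\sum\|p_n\|<\infty$, so $u_n$ converges to a point $u_*$ with $J(u_*)^TF(u_*)\neq0$. In particular $\|J_n\|\to\|J(u_*)\|>0$. Hence $\|J_n^{-1}\|\le M/\|J_n\|$ is bounded, and $J(u_*)$ is nonsingular. Part (ii) now gives $F(u_*)=0$, a contradiction. □

## 5 Applications to Newton-GMRES and related steps

For Newton-GMRES, take

$$K_n=\mathrm{span}\{F_n,J_nF_n,\dots,J_n^{k-1}F_n\}.$$

Then $s_n$ is the $k$th GMRES iterate [12] for $J_ns=-F_n$ with zero initial guess. If $J_n$ is nonsingular, the Cayley-Hamilton theorem shows that $K_n$ contains $J_n^{-1}F_n$ when $k=N$. Thus Step 2 of Algorithm 4.1 can be met for some $k\le N$, and Theorem 4.2 applies. As in [2], nothing here guarantees that a small $k$ suffices.

The proof of Theorem 4.2 uses only three properties of the trial step: it equals $s_n$ when $\|s_n\|\le\tau$, it has norm $\tau$ otherwise, and it satisfies (4.3). With Step 3 unchanged, the theorem therefore covers two other standard choices described in [6].

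- The double dogleg path in $K_n$ lies in the triangle with vertices $0$, $c_n$, $s_n$, and the proof of Lemma 4.1 applies to that whole triangle.
- The exact maximizer of $m_n$ over $\{p\in K_n:\|p\|\le\tau\}$ has the same norm as the dogleg step and predicts at least as large a reduction.

## 6 Conclusion

We have proved the trust region theorem of Brown and Saad for the same algorithm and radius rule, under fewer hypotheses. The proof uses orthogonal projection, concavity, Taylor's theorem and monotone sequences. Its brevity comes from bounding the predicted reduction by the step length, and from deducing the statement about gradients from the statement about limit points.

The argument depends on the residual condition (2.1) and, for part (i), on the bounds on $\nabla^2f$ and $\mathrm{cond}(J_n)$. All of these are assumed in [2]. It does not replace the theory of [13] for general minimization problems, where the model Hessians may be indefinite or arbitrarily ill-conditioned.
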